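# Fitting Flats of All Dimensions at Once using Core-Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every point-set in $\mathbb{R}^d$ has a $k$-flat of near-minimum radius inside the affine hull of a small core-set. We ask whether these flats can be chosen *nested*, for all $k$ at once. We show that there are flats $\mathcal{F}_0\subset \mathcal{F}_1\subset\cdots$ such that $\mathcal{F}_k$ lies in the affine hull of $8k+1$ input points and has radius $O(\sqrt{k+1})$ times the optimum. The first $k$ of them can be computed deterministically in $nd\,k^{O(1)}$ time. To our knowledge, the best previous guarantee independent of $n$ and $d$ was exponential in $k$.

The factor $\sqrt k$ is optimal up to a logarithm for core-sets of linear size, although nesting alone and such core-sets alone each cost only a constant. A constant factor requires core-sets of size $\Omega(k^2/\log k)$. On the other hand, core-sets of size $k^{O(1/\eta)}$ give the factor $O(k^\eta)$, for every fixed $\eta>0$.

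## 1 Introduction

Fitting a flat to a point-set is a basic way to compress it, and the right dimension is seldom known in advance. For the sum of squared distances this is harmless. Principal component analysis returns one sequence of directions, and every prefix is optimal. For most other measures the optimal flats are not nested, so raising the dimension means discarding the coordinates already computed. See [SP25] for a discussion and many references.

We consider the maximum distance, or *radius*. Har-Peled and Varadarajan [HV02] proved that a $(1+\varepsilon)$-approximate $k$-flat lies in the affine hull of a *core-set*, a subset of the input whose size depends only on $k$ and $\varepsilon$. Smaller core-sets were found in [SV12]. The construction of [HV02] picks a line, collapses the space along it, and repeats, so it does produce nested flats. However, the first line already depends on the target dimension, and only the last flat has a guarantee. Does such a construction have to know $k$?

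A *flag* is a sequence of flats $\mathcal{F}_0\subset\cdots\subset\mathcal{F}_d$ with $\dim\mathcal{F}_k=k$. It has *ratio* $\rho(k)$ if, for every $k$, the radius of $\mathcal{F}_k$ is at most $\rho(k)$ times that of the best $k$-flat. It has *core-sets of size* $m(k)$ if every $\mathcal{F}_k$ lies in the affine hull of at most $m(k)$ input points. We seek nondecreasing functions $\rho$ and $m$ that work for all point-sets. For a set $P$ of $n$ points affinely spanning $\mathbb{R}^d$, we prove the following.

- **Linear-size core-sets** (Theorems 3.4 and 6.1): There is a flag with ratio $220\sqrt{k+1}$ and core-sets of size $8k+1$. A deterministic algorithm outputs its flats in order, and reaches $\mathcal{F}_k$ in $nd\,k^{O(1)}$ time.

  The standard method repeatedly adds the point farthest from the current flat. This is the greedy algorithm for reduced bases. Binev *et al.* [BCD+11] showed that its worst-case ratio is of order $2^k$. Its better guarantees compare flats of different dimensions [DPW13].

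- **A lower bound** (Theorem 4.1 and Corollary 4.3): Core-sets of size $O(k^\alpha)$, for $1\le\alpha<2$, force the ratio to be $\Omega(k^{1/\alpha-1/2}/\log k)$. In particular, the first result is tight up to a factor $O(\log k)$. A constant ratio requires core-sets of size $\Omega(k^2/\log k)$.

  The loss comes from combining the two requirements. Without core-sets, a routine doubling argument gives a constant ratio (Lemma 2.4). For a single $k$, Neumayer and Ullrich [NU26] showed that some $m$ points span a subspace whose radius is at most $\frac{m+1}{m-k+1}$ times that of the best $k$-dimensional subspace. Projecting the latter into this span gives a constant ratio with $m=2k$.

- **Larger core-sets** (Theorem 5.4): For every fixed $\eta>0$, there is a flag with ratio $O((k+1)^\eta)$ and core-sets of size $(k+2)^{O(1/\eta)}$. With larger core-sets, still independent of $n$ and $d$, the ratio can be made to grow as slowly as we like.

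The closest other result we know is by Shah and Urschel [SU26], who choose nested sets of rows to get polynomial growth in Gaussian elimination. Their bound depends on the size of the matrix, and their method, a coupling of determinantal measures, is different from ours.

Our upper bounds use D-optimal designs [KW60] and local search for them [MSTX19]. It is known that least squares on $O(k)$ well-chosen points loses a factor $O(\sqrt k)$ in the maximum norm [KPUU24]. If one applies this, collapses the space, and repeats, the losses of the rounds multiply. In Section 3 we instead fit every round to the original points, and compose the resulting projections so that the losses add.

Section 2 collects definitions and standard facts. Sections 3, 4 and 5 prove the three structural results, Section 6 gives the algorithm, and Section 7 lists what remains open.

## 2 Preliminaries

We write $|x|$ for the Euclidean norm, and $\pi_V$ for the orthogonal projection onto a subspace $V$.

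**Definition 2.1** The *radius* of a flat $\mathcal{F}$ is $\mathcal{RD}(P,\mathcal{F})=\max_{p\in P}\mathrm{dist}(p,\mathcal{F})$. Its minimum over all $k$-flats is $\mathcal{RD}_k(P)$.

Except in Section 4, we put the origin at a point of $P$ and work with linear subspaces.

**Definition 2.2** Let $\delta_l=\delta_l(P)$ be the smallest radius of a linear subspace of dimension at most $l$. For a $k$-dimensional subspace $G$ and $l\ge k$, let $\delta_l(P\mid G)$ be the same minimum over the subspaces containing $G$. Equivalently, it is $\delta_{l-k}$ of the *collapsed* set $\pi_{G^\perp}(P)$.

Translating an optimal flat to the origin shows that $\delta_k\le 2\,\mathcal{RD}_k(P)$. A linear subspace has the same radius for $P$ as for $\widehat P=\mathcal{CH}(P\cup -P)$.

The next lemma is due to Maurey [Pis81]; compare [HV02, Lemma 2.8].

**Lemma 2.3** *Let $Z$ be a set of vectors of length at most $R$. Every $x\in\mathcal{CH}(Z)$ is within distance $R/\sqrt t$ of an average of $t$ elements of $Z$, with repetitions allowed.*

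*Proof:* Average $t$ independent samples from a distribution on $Z$ with mean $x$. The expected squared error is at most $R^2/t$. ■

If core-sets are not required, nesting follows from the doubling technique for incremental problems [LNRW10].

**Lemma 2.4** *There is a flag of linear subspaces with $\mathcal{RD}(P,\mathcal{F}_k)\le4\delta_k$ for all $k$.*

*Proof:* Group the indices $k<d$ by the value $i=\lceil\log_2\delta_k\rceil$, and call the smallest index of a group its leader. Start with $\mathcal{F}_d=\mathbb{R}^d$ and process the leaders in decreasing order. For a leader $k$, project an optimal $k$-dimensional subspace into the last flat constructed, and enlarge it there to dimension $k$. The radius grows by at most $\delta_k$. So the leader of group $i$ gets radius at most $2^{i+1}$, which is less than $4\delta_l$ for every $l$ in the group. Fill in the other dimensions arbitrarily. ■

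For a positive semidefinite quadratic form $q$, let $\det(q|W)$ be the determinant of its restriction to $W$, in an orthonormal basis. Suppose $q$ is positive definite on $V$, and put $(q/V)(y)=\min_{v\in V}q(y-v)$. This is a quadratic form that depends only on $\pi_{V^\perp}y$. The Schur complement formula says that, for $W\supseteq V$,
$$\det(q|W)=\det(q|V)\cdot\det\big((q/V)\,|\,W\cap V^\perp\big).\tag{1}$$

## 3 Good Flags with Small Core-Sets Exist

We first construct an auxiliary flag $V_0\subset V_1\subset\cdots$, and then derive the output from it. Let $k_j=\min(2^j-1,d)$ and $w_j=2^{-j/2}$. Phase $j=1,2,\ldots$ takes place if $k_{j-1}<d$. It picks a *batch* $B_j$, a multiset of $2^{j+1}$ points of $P$. Put
$$q_j(y)=\|y\|_j^2=\sum_{i\le j}w_i\sum_{p\in B_i}\langle p,y\rangle^2 .$$
These seminorms increase with $j$, and the total weight in $q_j$ is at most $M_j=7\cdot2^{j/2}$.

At the start of phase $j$ we have $V=V_{k_{j-1}}$, on which $q_{j-1}$ is positive definite. For a candidate batch $B$, let $q_B=q_{j-1}+w_j\sum_{p\in B}\langle p,\cdot\rangle^2$, and let
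$$\Phi(B)=\max\{\det(q_B|W): W\supseteq V,\ \dim W=k_j\}.$$

**Definition 3.1** A batch $B$ is *stable* if $\Phi(B)>0$, and replacing one of its elements by a point of $P$ never increases $\Phi$ by a factor of more than $2$.

Since $P$ spans $\mathbb{R}^d$, a batch maximizing $\Phi$ is stable. Let $B_j$ be any stable batch. List the eigenvalues of $q_j/V$ on $V^\perp$ as
$$t_{j,k_{j-1}+1}\ge t_{j,k_{j-1}+2}\ge\cdots\ge t_{j,d}.$$
For $k_{j-1}<k\le k_j$, obtain $V_k$ from $V_{k-1}$ by adding the eigenvector of $t_{j,k}$, taken from a fixed orthonormal eigenbasis. By (1), $V_{k_j}$ attains $\Phi(B_j)$. In particular, $q_j$ is positive definite on it. Write $t_j=t_{j,k_j}$.

For $k\le k_j$, let $R_{j,k}\,y=y-v$, where $v\in V_k$ minimizes $\|y-v\|_j$. Both $v$ and $R_{j,k}\,y$ have $\|\cdot\|_j$-norm at most $\|y\|_j$. Write $R_j=R_{j,k_j}$. For $k_{j-1}\le k\le k_j$, the output flat is defined by
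$$T_k=R_1R_2\cdots R_{j-1}R_{j,k},\qquad \mathcal{F}_k=(\operatorname{im}T_k)^\perp .$$
The two definitions of $T_{k_{j-1}}$ agree, because $R_{j-1}$ vanishes on $V_{k_{j-1}}$.

The map $T_k$ vanishes on $V_k$, and $T_ky-y\in V_k$ for all $y$. Hence it is a projection with kernel $V_k$, and $\dim\mathcal{F}_k=k$. Within a phase, $T_{k+1}=T_kR_{j,k+1}$, so the flats are nested.

If $y$ is orthogonal to all points of $B_1,\ldots,B_j$, then $T_ky=y$. So $\mathcal{F}_k$ lies in the span of these points. For $k_{j-1}<k\le k_j$ there are fewer than $2^{j+2}\le8k$ of them. Adding the origin, we get core-sets of size $8k+1$.

It remains to bound the radii. The following lemma shows that a stable batch controls all of $P$.

**Lemma 3.2** *For every $p\in P$:*

*(a) $\sqrt{w_j}\,|\langle p,v\rangle|\le\sqrt3\,\|v\|_j$ for all $v\in V_{k_j}$.*

*(b) $\sqrt{w_j}\,|\langle p,y\rangle|\le\sqrt3\,\|y\|_j+2\sqrt{t_j}\,\mathrm{dist}(y,V_{k_j-1})$ for all $y\in\mathbb{R}^d$.*

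*Proof:* Let $q'=q_j+w_j\langle p,\cdot\rangle^2$. We claim that, for every $W\supseteq V$ of dimension $k_j$,
$$\det(q'|W)\le4\Phi(B_j).\tag{2}$$
Assume the left side is positive. Deleting an element $b$ of $B_j+p$ multiplies it by $1-\tau_b$, where $\tau_b=w_j\langle\pi_Wb,(q'|W)^{-1}\pi_Wb\rangle$. The $\tau_b$ sum to at most $k_j$, and there are more than $2k_j$ of them. So some deletion keeps at least half of the determinant. It leaves $B_j$ or a batch differing from it in one element, and stability gives (2).

For $W=V_{k_j}$, the left side of (2) is $\Phi(B_j)\big(1+\max_{0\ne v\in W}w_j\langle p,v\rangle^2/q_j(v)\big)$. This proves (a).

For (b), let $V'=V_{k_j-1}$ and $h=\mathrm{dist}(y,V')$. By (a) we may assume $h>0$. Write $y=v+r$ with $r=R_{j,k_j-1}\,y$, and let $W=V'+\mathbb{R}r$. For $u\in V'$,
$$q'(u+\alpha r)\ge q_j(u)+w_j\big(\langle p,u\rangle+\alpha\langle p,r\rangle\big)^2 .$$
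Take determinants in the basis consisting of an orthonormal basis of $V'$ and $r$. This basis has volume $h$, so
$$h^2\det(q'|W)\ge\det(q_j|V')\,w_j\langle p,r\rangle^2 .$$
By (1), $\Phi(B_j)=\det(q_j|V')\,t_j$. Thus (2) gives $w_j\langle p,r\rangle^2\le4t_jh^2$. Applying (a) to $v$ completes the proof. ■

The next lemma is where the losses of the phases add rather than multiply.

**Lemma 3.3** *For $k_{j-1}\le k<k_j$, we have $\mathcal{RD}(P,\mathcal{F}_k)\le13\cdot2^{j/4}\sqrt{t_{j,k+1}}$.*

*Proof:* Let $t=t_{j,k+1}$. We must bound $|\langle p,y\rangle|$ for $p\in P$ and a unit vector $y\perp\mathcal{F}_k$. Let $r_j=R_{j,k}\,y$, and $r_i=R_ir_{i+1}$ for $i<j$. Then $r_1=T_ky=y$, so
$$y=r_j+\sum_{i<j}(r_i-r_{i+1}),\qquad r_i-r_{i+1}\in V_{k_i}.$$
We have $\|r_j\|_j^2\le(q_j/V)(\pi_{V_k^\perp}y)\le t$. Both $\|r_i\|_i$ and $\|r_i-r_{i+1}\|_i$ are at most $\|r_{i+1}\|_i\le\|r_{i+1}\|_{i+1}$. By induction, they are at most $\sqrt t$.

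Apply Lemma 3.2(a), for phase $i$, to $r_i-r_{i+1}$. Apply Lemma 3.2(b) to $r_j$, noting that $t_j\le t$ and $\mathrm{dist}(r_j,V_{k_j-1})=\mathrm{dist}(y,V_{k_j-1})\le1$. We get
$$|\langle p,y\rangle|\le\Big(2\cdot2^{j/4}+\sqrt3\sum_{i\le j}2^{i/4}\Big)\sqrt t\le13\cdot2^{j/4}\sqrt t .\qquad■$$

The eigenvalue $t_{j,k+1}$ could be large because earlier phases spent dimensions on directions that the optimal subspace does not use. We show that this can happen only when an earlier flat is already good enough.

**Theorem 3.4** *The flag has core-sets of size $8k+1$, and for every $k$,*
$$\mathcal{RD}(P,\mathcal{F}_k)\le110\sqrt{k+1}\,\delta_k\le220\sqrt{k+1}\;\mathcal{RD}_k(P).$$

*Proof:* The case $k=d$ is trivial. Let $k_{j-1}\le k<k_j$ and $\tau=M_j\delta_k^2>0$.

- **Some $i<j$ has $t_i\le5\cdot2^{(j-i)/2}\tau$:** The flat $\mathcal{F}_k$ contains $\mathcal{F}_{k_i-1}$. By Lemma 3.3, its radius is at most $13\cdot2^{i/4}\sqrt{t_i}\le13\cdot2^{j/4}\sqrt{5\tau}$.

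- **There is no such $i$:** Let $E$ be the orthogonal complement of an optimal $k$-dimensional subspace. Then $q_j(y)\le\tau|y|^2$ on $E$. Let $U_i=V_{k_i}\cap V_{k_{i-1}}^\perp$. For $y\in E$ and $i<j$,
$$t_i|\pi_{U_i}y|^2\le(q_i/V_{k_{i-1}})(y)\le q_j(y)\le\tau|y|^2 .$$
The $U_i$ decompose $V=V_{k_{j-1}}$ orthogonally, so
$$|\pi_Vy|^2\le\frac15\sum_{h\ge1}2^{-h/2}|y|^2\le\frac{|y|^2}2.$$
Hence $\pi_{V^\perp}E$ has codimension $k-k_{j-1}$ in $V^\perp$, and $(q_j/V)(z)\le2\tau|z|^2$ on it. The Courant–Fischer theorem gives $t_{j,k+1}\le2\tau$. By Lemma 3.3, the radius is at most $13\cdot2^{j/4}\sqrt{2\tau}$.

In both cases the radius is at most $13\sqrt{35}\cdot2^{j/2}\delta_k$, and $2^j\le2(k+1)$. ■

## 4 Better Flags Need Larger Core-Sets

We now construct a point-set on which every $k$-flat with a small core-set is a bad start for some higher dimension.

**Theorem 4.1** *There is an absolute constant $c>0$ with the following property. Let $m\ge k\ge1$, and let $\rho=ck/\sqrt{m\ln3m}$. There is a finite full-dimensional set $P\subset\mathbb{R}^N$, where $N=O(m\ln3m)$, such that for every $k$-flat $\mathcal{G}$ in the affine hull of at most $m$ points of $P$, there is an $l$ with $k\le l<N$ and*
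$$\mathcal{RD}(P,\mathcal{F})>\rho\cdot\mathcal{RD}_l(P)\quad\text{for every }l\text{-flat }\mathcal{F}\supseteq\mathcal{G}.$$

The statement is trivial for $\rho<1$. So assume $1\le\rho\le\sqrt k$, and note that then $k\ge1/c^2$. Let $K\ge3$ be a large constant, chosen before $c$, and put
$$L=\ln3m,\qquad r=kL,\qquad N=\lceil KmL\rceil,\qquad \|u\|_*=\min_{u=u'+u''}\big(\|u'\|_1+\sqrt r\,|u''|\big),$$
where $\|\cdot\|_1$ is now the $\ell_1$ norm. We have $|u|\le\|u\|_*$.

We use two known facts about a uniformly random sign vector $s$. Here $a\ge1$ and $b>0$ are absolute constants.

- **(F1)** [Mon90] For every $u$, $\Pr[\langle u,s\rangle\ge\|u\|_*/a]\ge e^{-ar}$.
- **(F2)** [RV13, Theorem 2.1 and Corollary 2.4] If $A$ has $h$ orthonormal rows and $z\in\mathbb{R}^h$, then each of the events $|As|>2\sqrt h$ and $|As-z|<\sqrt h/2$ has probability at most $2e^{-bh}$.

Fix a set $\mathcal{A}$ of $k\times m$ matrices with orthonormal rows that approximates every such matrix to within $1/(32\sqrt m)$ in operator norm. A volume argument gives $|\mathcal{A}|\le(65\sqrt m)^{km}$.

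Let $R=12a\rho\sqrt{Km}$. In a sequence $z_1,\ldots,z_N\in\mathbb{R}^k$, call $z_j$ *predictable* if there are coefficients $\gamma_i$ with
$$\Big|z_j+\sum_{i<j}\gamma_iz_i\Big|\le\frac{\sqrt k}8\qquad\text{and}\qquad\sum_{i<j}|\gamma_i|\,|z_i|\le R .$$

Our points will be random vertices of a very skewed box. There must be enough of them to detect the norm $\|\cdot\|_*$, but so few that every $m$ of them look random.

**Lemma 4.2** *There are $n\ge m$ and $s_1,\ldots,s_n\in\{\pm1\}^N$ such that:*

*(a) $\|u\|_*\le a\max_i|\langle u,s_i\rangle|$ for every $u$.*

*(b) Let $S$ be the $m\times N$ matrix whose rows are any $m$ of the $s_i$, let $A\in\mathcal{A}$, and let $z_1,\ldots,z_N$ be the columns of $AS$. Then $\sum_j|z_j|^2\le4kN$, and some $z_j$ with $j>k$ is not predictable.*

*Proof:* Choose $n=\lceil2N^2e^{ar}\rceil$ sign vectors independently. Half-spaces cut at most $2^{N^2+1}$ different subsets from the cube. So, with probability more than $1/2$, the sample meets every half-space of measure at least $e^{-ar}$. By (F1), this gives (a).

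Now fix $m$ distinct indices and a matrix $A$. The columns of $S$ are independent random sign vectors. By (F2), applied to $N$ diagonal copies of $A$, the bound on $\sum_j|z_j|^2$ fails with probability at most $2e^{-bkN}$.

Condition on the first $j-1$ columns. If $z_j$ is predictable, it is within $\sqrt k/8$ of the convex hull of $0$ and the vectors $\pm Rz_i/|z_i|$, for $i<j$ and $z_i\ne0$. Apply Lemma 2.3 with $t=\lceil64R^2/k\rceil=O(Kc^2k/L)$. Then $z_j$ is within $\sqrt k/4$ of one of at most
$$(2N+1)^t=\exp\big(O(c^2kK\ln K)\big)$$
points, which are determined by the conditioning. If $c$ is small enough in terms of $K$, then (F2) bounds the probability of this by $e^{bk/4}\cdot2e^{-bk}\le e^{-bk/2}$. Hence all of $z_{k+1},\ldots,z_N$ are predictable with probability at most $e^{-bk(N-k)/2}\le e^{-bkN/4}$.

So (b) fails for a fixed choice with probability at most $3e^{-bKkmL/4}$. The number of choices is at most $n^m|\mathcal{A}|=\exp(O(kmL\ln K))$. For large $K$, the total failure probability is below $1/2$. ■

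*Proof of Theorem 4.1:* Let $\theta=1/(4a\rho)$, $D=\mathrm{diag}(1,\theta,\ldots,\theta^{N-1})$, and $P=\{\pm Ds_1,\ldots,\pm Ds_n\}$. This set is full-dimensional by Lemma 4.2(a). The span of the first $l$ coordinate vectors shows that $\mathcal{RD}_l(P)\le2\theta^l$.

Let $\mathcal{G}$ be as in the theorem, and let $S$ consist of $m$ of the $s_i$, including those of its core-set. The direction space of $\mathcal{G}$ has dimension $k$ and lies in the image of $DS^T$. So there is a matrix $A_0$ with $k$ orthonormal rows, each of which is mapped by $DS^T$ into this direction space. Let $A\in\mathcal{A}$ approximate $A_0$. By Lemma 4.2(b), some column $z_{l+1}$ of $AS$, with $l\ge k$, is not predictable.

Suppose an $l$-flat $\mathcal{F}\supseteq\mathcal{G}$ has radius at most $2\rho\theta^l$. There is a unit normal $y$ to $\mathcal{F}$ supported on the first $l+1$ coordinates. Since $P$ is symmetric, $|\langle y,p\rangle|\le2\rho\theta^l$ for all $p\in P$.

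Thus $u=\theta^{-l}Dy$ satisfies $|\langle u,s_i\rangle|\le2\rho$ for all $i$, and so $|u|\le\|u\|_*\le2a\rho$. For $i\le l$ we have $|y_i|\le\theta|u_i|$, so the first $l$ coordinates of $y$ have norm at most $1/2$. Therefore $|u_{l+1}|=|y_{l+1}|\ge1/2$. The vector $\gamma=u/u_{l+1}$ satisfies
$$\gamma_{l+1}=1,\qquad|S\gamma|\le4\rho\sqrt m,\qquad\|\gamma\|_*\le4a\rho .$$

Since $y$ is normal to $\mathcal{G}$, we have $A_0S\gamma=0$. It follows that
$$\Big|z_{l+1}+\sum_{i\le l}\gamma_iz_i\Big|=|(A-A_0)S\gamma|\le\frac\rho8\le\frac{\sqrt k}8 .$$
Split $\gamma=\gamma'+\gamma''$ as in the definition of $\|\gamma\|_*$. Using $|z_i|\le\sqrt m$, $\sum_i|z_i|^2\le4kN$ and $kN/r\le2Km$, we get
$$\sum_i|\gamma_i||z_i|\le\sqrt m\,\|\gamma'\|_1+2\sqrt{kN}\,|\gamma''|\le4a\rho\cdot2\sqrt{2Km}\le R .$$
So $z_{l+1}$ is predictable, a contradiction. ■

**Corollary 4.3** *Suppose every point-set has a flag with nondecreasing ratio $\rho(k)$ and core-sets of size $m(k)$. If $m(k)=O(k^\alpha)$ with $1\le\alpha<2$, then $\rho(l)=\Omega(l^{1/\alpha-1/2}/\log l)$. If $\rho$ is bounded, then $m(k)=\Omega(k^2/\log k)$.*

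*Proof:* For the first claim, apply Theorem 4.1 with $m=\Theta(k^\alpha)$, and with $k=\Theta((l/\log l)^{1/\alpha})$ chosen so that $N\le l$. This gives $\rho(l)=\Omega(k/\sqrt l)$. The second claim is immediate from the theorem. ■

## 5 Larger Core-Sets Give Better Flags

In Theorem 4.1, the damage appears by dimension about $m$. We now show that a core-set of size $O(mk^3)$ can postpone it beyond dimension $m$, and limit it to a factor that depends only on $k$.

We start with a condition under which a subspace does little harm to later dimensions.

**Lemma 5.1** *Let $A\ge1$ and $r>0$. Let $x_1,\ldots,x_k\in A\widehat P$ and $y_1,\ldots,y_k$ satisfy $\langle x_i,y_i\rangle=1$ and $\langle x_i,y_j\rangle=0$ for $i\ne j$. Assume $|y_i|\le2/r$, and $|\langle y_i,p\rangle|\le1$ for all $p\in P$. Let $G$ be the span of the $x_i$. If $l\ge k$ and $\delta_l\le r/(4Ak)$, then $\delta_l(P\mid G)\le4Ak\,\delta_l$.*

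*Proof:* Let $\pi$ be the projection onto a subspace $F$ attaining $\delta_l$, and let $e_j=x_j-\pi x_j$. Then $|e_j|\le A\delta_l$. So the matrix $C=(\langle y_i,\pi x_j\rangle)$ differs from the identity by at most $1/(2k)$ in each entry, and $\|C^{-1}\|_{\infty\to\infty}\le2$.

For $v\in F$, put $\alpha(v)=C^{-1}(\langle y_i,v\rangle)_i$ and $Jv=v+\sum_j\alpha_j(v)e_j$. Then $J\pi x_j=x_j$, so $JF\supseteq G$. For $p\in P$ we have $|\langle y_i,\pi p\rangle|\le3/2$, and hence $|\alpha_j(\pi p)|\le3$. Therefore $|p-J\pi p|\le\delta_l+3Ak\delta_l$. ■

**Lemma 5.2** *Let $1\le k\le d$, and let $G$ be the span of $k$ points of $P$ whose parallelepiped has maximum volume. Then $\delta_l(P\mid G)\le4k\,\delta_l$ for all $l\ge k$.*

*Proof:* Let $r=\mathcal{RD}(P,G)$. If $r\le4k\delta_l$, then $G$ itself suffices. Otherwise, let $x_i$ be the chosen points and $y_i\in G$ the dual basis. Maximality gives $|\langle y_i,p\rangle|\le1$ for $p\in P$. It also shows that the distance $1/|y_i|$ from $x_i$ to the span of the other $x_j$ is at least $r$. Apply Lemma 5.1 with $A=1$. ■

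The following lemma is the main step. It takes the flag of Lemma 2.4 and moves it by a linear map that hardly moves $P$. The map sends the $k$-th flat to a subspace that has a small core-set and satisfies Lemma 5.1.

**Lemma 5.3** *Let $1\le k\le\min(m,d)$. There are subspaces $G_1\subset\cdots\subset G_k$, with $\dim G_i=i$, in the span of $O(mk^3)$ points of $P$, such that:*

*(a) $\mathcal{RD}(P,G_i)\le10\,\delta_i$ for $i\le k$.*

*(b) $\delta_l(P\mid G_k)\le10\,\delta_l$ for $k\le l\le m$.*

*(c) $\delta_l(P\mid G_k)\le320k^3\delta_l$ for $l>m$.*

*Proof:* Let $(\mathcal{F}_l)$ be the flag of Lemma 2.4. If $m\ge d$, it already has these properties. So assume $m<d$, and let $r=\delta_m>0$.

**A design for every subspace.** For a probability vector $\mu$ on $P$, let $\Sigma_\mu=\sum_p\mu_p\,pp^T$. For a $k$-dimensional subspace $U$, let $\mu=\mu(U)$ maximize $\ln\det(\Sigma_\mu|U)-|\mu|^2/2$. By strict concavity the maximizer is unique, and hence it is continuous in $U$. Differentiating towards the vertex $p$ of the simplex gives
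$$\langle\pi_Up,(\Sigma_\mu|U)^{-1}\pi_Up\rangle\le k+\mu_p-|\mu|^2\le2k .$$

Let $\Sigma=2k\Sigma_\mu$. Let $u_1,\ldots,u_k$ be an orthonormal eigenbasis of $\Sigma|U$, with eigenvalues $\sigma_i^2>0$. Put $y_i=u_i/\sigma_i$ and $x_i=\Sigma y_i$. Then $(\langle x_i,y_j\rangle)$ is the identity matrix, and
$$\sum_i\langle p,y_i\rangle^2\le1\qquad\text{for all }p\in P.\tag{3}$$

**Choosing the subspace.** Let $s$ be the continuous function that is $0$ on $[0,r/2]$, is $1$ on $[r,\infty)$, and is linear in between. Put $s_i=s(\sigma_i)$, and let $\Gamma(U)$ be the span of the vectors
$$g_i=(1-s_i)u_i+s_ix_i/\sigma_i .$$
We have $\pi_Ug_i=u_i$. Indeed, $\Gamma(U)$ is the graph of the linear map $\pi_{U^\perp}\Sigma\,h(\Sigma|U)$ from $U$ to $U^\perp$, where $h(t)=s(\sqrt t)/t$.

So $\Gamma$ is a continuous self-map of the Grassmannian. Scaling this linear map down to zero is a homotopy from $\Gamma$ to the identity. The Grassmannian is a closed connected manifold, so $\Gamma$ has degree $1$ modulo $2$ and is onto. Fix $U$ with $\Gamma(U)=\mathcal{F}_k$.

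**Thinning the design.** Let $\pi$ be the projection onto a subspace attaining $\delta_m$. For a probability vector $\nu$ on $P$, put $x_i(\nu)=2k\sum_p\nu_p\langle p,y_i\rangle p$. By (3), this vector lies in $2k\widehat P$.

Consider the polytope of all $\nu$ with $\pi x_i(\nu)=\pi x_i$ and $\langle x_i(\nu),y_j\rangle=\langle x_i,y_j\rangle$ for all $i,j$. It contains $\mu$, and each of its vertices is supported on at most $mk+k^2+1$ points. By (3), the matrix with columns $x_i(\nu)-\pi x_i(\nu)$ always has Frobenius norm at most $2kr$.

By Lemma 2.3, some average $\nu$ of $16k^2$ vertices gives vectors $\tilde x_i=x_i(\nu)$ with
$$\sum_i|\tilde x_i-x_i|^2\le r^2/4 .$$
These vectors lie in the span of $O(mk^3)$ points.

**Moving the flag.** Define
$$Tv=v-\sum_i(1-s_i)\langle v,u_i\rangle u_i+\sum_is_i\langle v,y_i\rangle(\tilde x_i-x_i).$$
The first two terms form a contraction, and $s_i/\sigma_i\le2/r$. Hence $\|T\|\le2$. Since $(1-s_i)\sigma_i\le r$, inequality (3) gives $|Tp-p|\le3r/2$ for $p\in P$. Therefore
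$$\mathcal{RD}(P,T\mathcal{F}_l)\le3r/2+8\delta_l\le10\,\delta_l\qquad\text{for }l\le m.\tag{4}$$

Also, $Tg_i=s_i\tilde x_i/\sigma_i$. So $G'=T\mathcal{F}_k$ is spanned by the $\tilde x_i$ with $\sigma_i>r/2$. Let $k'$ be its dimension. We claim that
$$\delta_l(P\mid G')\le80k^2\delta_l\qquad\text{for }l>m.\tag{5}$$
This is trivial if $k'=0$. If $\delta_l\le r/(8k^2)$, it follows from Lemma 5.1, applied to these $\tilde x_i$ and $y_i$ with $A=2k$. Otherwise $T\mathcal{F}_m$ suffices, by (4).

**Restoring the dimensions.** In the chain $T\mathcal{F}_0\subseteq\cdots\subseteq T\mathcal{F}_k$, each step raises the dimension by at most one. For $i\le k'$, let $G_i$ be its member of dimension $i$. If $k'<k$, choose $k-k'$ further points by applying Lemma 5.2 to $P$ collapsed along $G'$, and add them one at a time.

Then $G_i\supseteq T\mathcal{F}_i$ for all $i\le k$, and (4) gives (a). For $l\ge k$, the subspace $T\mathcal{F}_l$ contains $G'$ and has dimension at most $l-(k-k')$. This leaves room for the further points, and (4) gives (b). Finally, (5) and Lemma 5.2 give (c). ■

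We can now afford to collapse the space and repeat, provided the rounds are far apart.

**Theorem 5.4** *(a) For every fixed $0<\eta<1$, every point-set has a flag with ratio $O((k+1)^\eta)$ and core-sets of size $(k+2)^{O(1/\eta)}$.*

*(b) For every nondecreasing unbounded function $\omega\ge1$, there is a function $m$ such that every point-set has a flag with ratio $20\,\omega(k)$ and core-sets of size $m(k)$.*

*Proof:* Fix increasing integer sequences $0=k_0<k_1<\cdots$ and $m_j\ge k_j$. In round $j$, collapse $P$ along $\mathcal{F}_{k_{j-1}}$. Apply Lemma 5.3 with parameters $\min(k_j,d)-k_{j-1}$ and $m_j$, and lift the resulting subspaces back. For $k_{j-1}<l\le k_j$, the flat $\mathcal{F}_l$ has a core-set of size $O(\sum_{i\le j}m_ik_i^3)$, and
$$\mathcal{RD}(P,\mathcal{F}_l)\le\delta_l\cdot10^j\prod_{i<j,\ m_i<l}32k_i^3 .\tag{6}$$

For (a), take $k_j=2^{2^j}$ and $m_j=k_j^\beta$, where $\beta=\lceil7/\eta\rceil$. For $j\ge2$ we have $k_j<l^2$, so the core-set has size $O(l^{2\beta+6})$. The product of the $k_i$ with $m_i<l$ is at most $l^{2/\beta}$, and $320^j=O(\log^9l)$. So the factor in (6) is $O(l^{6/\beta}\log^9l)=O(l^\eta)$.

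For (b), choose $k_j$ with $\omega(k_j)\ge100^j$, and then $m_j$ with $\sqrt{\omega(m_j)}\ge\prod_{i\le j}32k_i^3$. The factor in (6) is at most $10\sqrt{\omega(l)}\cdot\sqrt{\omega(l)}$. ■

## 6 The Algorithm

The construction of Section 3 needs only stable batches, and local search finds them. We count operations on real numbers, and charge $h^{O(1)}$ for diagonalizing a symmetric $h\times h$ matrix.

**Theorem 6.1** *A deterministic algorithm outputs the flats of Theorem 3.4 and their core-sets in order. It needs no target dimension, and reaches $\mathcal{F}_k$ after $O(nd\,(k+1)^{O(1)})$ operations.*

*Proof:* Only the phases with $2^{j-1}\le k$ are needed. In each, we start from an initial batch and make replacements that more than double $\Phi$, until none exists.

Each $q_B$ vanishes on the orthogonal complement of the $O(k)$ points that define it. By induction, the $V_i$ lie in the span of these points. So $\Phi$, the eigenvectors and the maps $T_i$ can all be computed in this span, and trying every replacement takes $nd\,k^{O(1)}$ time. It remains to choose an initial batch for which there are few replacements.

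Let $a=\dim V$, $\kappa=k_j$ and $b=\kappa-a$. Recall that picking $h$ vectors greedily, each farthest from the span of the previous ones, achieves at least $1/h!$ of the maximum volume [CM09].

Pick $p_1,\ldots,p_a$ greedily according to their projections on $V$, obtaining volume $\Delta_1$. For $x\in P$, let $\bar x\in V^\perp$ be $x$ minus the linear combination of $p_1,\ldots,p_a$ that has the same projection on $V$. Pick $p_{a+1},\ldots,p_\kappa$ greedily according to the vectors $\bar x$, obtaining volume $\Delta_2$. Let $\Delta=\Delta_1\Delta_2>0$. The initial batch consists of these $\kappa$ points, padded arbitrarily.

Let $W=V\oplus U$, with $U\subseteq V^\perp$ of dimension $b$. The difference $\pi_Ux-\pi_U\bar x$ is a linear function of $\pi_Vx$. So the determinant of the projections on $W$ of any $\kappa$ points equals that of the vectors $(\pi_Vx,\pi_U\bar x)$. By Laplace expansion, its absolute value is at most $\binom\kappa a\,a!\,b!\,\Delta=\kappa!\,\Delta$. For the chosen points and $U=\mathrm{span}(\bar p_{a+1},\ldots,\bar p_\kappa)$, it equals $\Delta$.

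By the Cauchy–Binet formula, the initial batch has $\Phi\ge w_j^\kappa\Delta^2$, while every batch has $\Phi\le M_j^\kappa\,\kappa!\,\Delta^2$. So the number of replacements is at most $\kappa\log_2(\kappa M_j/w_j)=O(k\log(k+1))$. ■

## 7 Conclusions

A core-set construction for the radius does not have to know $k$. With core-sets of linear size, the price of nesting is $\sqrt k$ up to a logarithmic factor, and an incremental algorithm linear in the input size achieves it. The following questions remain open.

- Is a constant ratio possible with core-sets whose size depends only on $k$? Theorem 5.4 gives every unbounded ratio, and Corollary 4.3 shows that the size would have to be at least nearly quadratic.
- What is the best ratio for core-sets of size $k^\alpha$, when $\alpha>1$? Our exponents match only at $\alpha=1$, and even there a factor $\log k$ remains.
- Can the flags of Theorem 5.4 be computed in time $f(k)\cdot(nd)^{O(1)}$? Our proof uses a degree argument and gives no such algorithm.

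## References

[BCD+11] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. *SIAM J. Math. Anal.*, 43:1457–1472, 2011.

[CM09] A. Çivril and M. Magdon-Ismail. On selecting a maximum volume sub-matrix of a matrix and related problems. *Theoret. Comput. Sci.*, 410:4801–4811, 2009.

[DPW13] R. DeVore, G. Petrova, and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*, 37:455–466, 2013.

[HV02] S. Har-Peled and K. R. Varadarajan. Projective clustering in high dimensions using core-sets. In *Proc. 18th Annu. ACM Sympos. Comput. Geom.*, pages 312–318, 2002. Numbering follows the version of January 31, 2003.

[KPUU24] D. Krieg, K. Pozharska, M. Ullrich, and T. Ullrich. Sampling projections in the uniform norm. arXiv preprint, 2024.

[KW60] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 12:363–366, 1960.

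[LNRW10] G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM J. Comput.*, 39:3633–3669, 2010.

[Mon90] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.*, 109:517–522, 1990.

[MSTX19] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie. Combinatorial algorithms for optimal design. In *Proc. 32nd Conf. Learning Theory*, 2019.

[NU26] S. Neumayer and T. Ullrich. A sharp bound for sampling widths in the uniform norm: kernel $D$-optimal designs and oversampling. arXiv:2609.15556, 2026.

[Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[RV13] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 18(82):1–9, 2013.

[SP25] T. Szwagier and X. Pennec. Nested subspace learning with flags. arXiv:2502.06022, 2025.

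[SU26] R. Shah and J. Urschel. Entry growth in Gaussian elimination. arXiv:2608.19189, 2026.

[SV12] N. D. Shyamalkumar and K. Varadarajan. Efficient subspace approximation algorithms. *Discrete Comput. Geom.*, 47:44–63, 2012.
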